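# A converse to the fundamental theorem of weak optimal transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** Beiglböck, Pammer, Riess and Schrott proved dual attainment in weak optimal transport under a growth condition (B) and a continuity condition (C). We determine how far these can be weakened by hypotheses on the individual sections $C(x,\cdot)$, for nonnegative, convex, lower semicontinuous sections that are bounded on order intervals with endpoints in their domain. Two conditions on the directional derivatives imply dual attainment whenever the product coupling has finite cost. Conversely, every such section that violates one of them produces a problem without dual optimizer, either alone or together with a relative entropy, for any prescribed first marginal that is not a Dirac mass. We also show that no Borel criterion decides attainment for given marginals: for bounded convex lower semicontinuous costs, the set of points on a line segment of marginals at which the dual is attained can be any analytic set.

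*Keywords:* weak optimal transport, dual attainment, entropic optimal transport, Simons' inequality, analytic sets.

## 1. Introduction

Weak optimal transport, introduced by Gozlan, Roberto, Samson and Tetali [7], allows the cost of spreading a point $x$ according to a law $\rho$ to be nonlinear in $\rho$. The applications in [3] show that much of the structure of its solutions can be read off from a dual optimizer. Our aim is to determine for which costs such an optimizer can be guaranteed. We first recall the setting of [3].

Let $X,Y$ be Polish metric spaces and $p\in[1,\infty)$. Write $\mathcal F$ for the set of convex, lower semicontinuous (lsc) functions $F:\mathcal P_p(Y)\to[0,\infty]$. A *cost* is a Borel function $C$ on $X\times\mathcal P_p(Y)$ whose *sections* $C(x,\cdot)$ belong to $\mathcal F$. For $\mu\in\mathcal P(X)$ and $\nu\in\mathcal P_p(Y)$, put
$$
\mathrm{WT}_C(\mu,\nu)=\inf_{\pi\in\mathrm{Cpl}(\mu,\nu)}\int C(x,\pi_x)\,\mu(dx),\qquad \mathrm D_C(\mu,\nu)=\sup_{(f,g)}\ \mu(f)+\nu(g).
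$$
The supremum runs over *admissible* pairs. These are Borel functions $f\in\mathcal L^1(\mu)$, $g\in\mathcal L^1(\nu)$ with values in $[-\infty,\infty)$ such that $f(x)+\rho(g)\le C(x,\rho)$ whenever $g\in\mathcal L^1(\rho)$.

By [3, Theorem 1.2], the supremum is attained under two hypotheses. The first is that, for some $a\in\mathcal L^1(\mu)$, $b\in\mathcal L^1(\nu)$ and convex increasing $h:[0,\infty)\to[0,\infty)$,
$$
C(x,\rho)\le a(x)+\rho(b)+\int h\Big(\frac{d\rho}{d\nu}\Big)d\nu\qquad\text{for }\rho\ll\nu. \tag{B}
$$
The second is that, for all Borel sets $Y_k\uparrow Y$,
$$
\limsup_k C\big(x,\rho|_{Y_k}/\rho(Y_k)\big)\le C(x,\rho). \tag{C}
$$
Example 2.10 of [3] shows that (C) cannot simply be deleted. This leaves open what can take its place.

The answer involves only the directional derivatives of the sections. Let $\mathcal M$ be the cone of finite nonnegative measures on $Y$ with finite $p$-th moment. We always extend $F\in\mathcal F$ to $\mathcal M$ by $F(t\rho)=tF(\rho)$ and $F(0)=0$, and write $\operatorname{dom}F=\{\rho\in\mathcal M\setminus\{0\}:F(\rho)<\infty\}$. The *tangent cost* at $\sigma\in\operatorname{dom}F$ is
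$$
F_\sigma(\rho):=\lim_{t\downarrow0}\frac{F(\sigma+t\rho)-F(\sigma)}t=\inf_{n\in\mathbb N}\big(F(n\sigma+\rho)-nF(\sigma)\big)\in[-\infty,F(\rho)].
$$
Our conditions require that, for all $\sigma,\rho\in\operatorname{dom}F$ and all Borel sets $Y_k\uparrow Y$,
$$
\limsup_k F_\sigma(\sigma|_{Y\setminus Y_k})\le0, \tag{B′}
$$
$$
\limsup_k F_\sigma(\rho|_{Y_k})\le F_\sigma(\rho). \tag{C′}
$$
We call $F$ *order bounded* if $\sup\{F(\rho):\alpha\le\rho\le\beta\}<\infty$ for all $\alpha\le\beta$ in $\operatorname{dom}F$. This holds for functions of at most $p$-growth, for linear costs, and for the relative entropies $H(\cdot|m)$ and $H(m|\cdot)$.

**Theorem 1.1 (Dual attainment).** *Let $C$ be a cost whose sections satisfy* (C′). *Assume one of the following:*

- (a) *$C$ satisfies* (B);
- (b) *the sections are order bounded and satisfy* (B′), *and $\int C(x,\nu)\,\mu(dx)<\infty$.*

*Then $\mathrm D_C(\mu,\nu)$ is attained.*

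Condition (C) implies (C′) by Proposition 2.1, so case (a) contains the attainment result of [3, Theorem 1.2]. Our main result produces a counterexample from *every* order bounded function that violates (B′) or (C′).

**Theorem 1.2 (Converse).** *Let $F\in\mathcal F$ be order bounded, and suppose that $\mu\in\mathcal P(X)$ is not a Dirac mass. The following are equivalent.*

- (i) *$F$ satisfies* (B′) *and* (C′).
- (ii) *For all Borel sets $E\subseteq X$ and all $m\in\mathcal P(Y)$, $\nu\in\mathcal P_p(Y)$ with $F(\nu)+H(\nu|m)<\infty$, the dual problem $\mathrm D_C(\mu,\nu)$ is attained for*
$$
C(x,\rho)=\begin{cases}F(\rho),&x\in E,\\ H(\rho|m),&x\notin E.\end{cases} \tag{1.1}
$$

### 1.1. Consequences

**1.1.1. The largest class of sections.** Call a class of order bounded functions in $\mathcal F$ *good* if the dual is attained for every cost with sections in that class and all marginals whose product has finite cost. By the two theorems, there is a largest good class containing the relative entropies, and it is described by (B′) and (C′). Thus, for order bounded sections, no theorem of this form that covers entropic transport can go beyond Theorem 1.1(b).

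**1.1.2. The exact replacement for (C).** If $F$ is bounded, the costs in Theorem 1.2(ii) satisfy (B), with $a=\sup F$, $b=\log^+\frac{d\nu}{dm}$ and $h(t)=t\log^+t$. Hence (C′) remains necessary in this sense even if (B) is kept. Condition (C) itself is not necessary: Example 4.2 gives a bounded function that satisfies (C′) but not (C).

**1.1.3. Costs violating both (B) and (C).** Theorem 1.1(b) applies to transport regularized by the reverse entropy $H(\mu\otimes\nu|\pi)$, for every lsc ground cost $0\le c\in\mathcal L^1(\mu\otimes\nu)$. See Example 4.1.

### 1.2. Attainment for prescribed marginals

A cost with bad sections may still have dual optimizers for particular marginals, and one might hope to characterize those marginals. Since there are analytic sets that are not Borel [11], the next result shows that in general no Borel condition on the marginals can do so.

**Theorem 1.3.** *There are a countable discrete space $Y$ and a segment $\nu_t=(1-t)\nu_0+t\nu_1$, $t\in[0,1]$, in $\mathcal P(Y)$ with the following property. For every analytic set $A\subseteq[0,1]$ there is a bounded cost $C$, independent of $x$, such that for all $\mu$ and $t$,*
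$$
\mathrm{WT}_C(\mu,\nu_t)=1+t^2,\qquad\text{and}\qquad \mathrm D_C(\mu,\nu_t)\text{ is attained}\iff t\in A.
$$

### 1.3. Related literature

Primal existence and duality for general lsc weak costs on Polish spaces are due to [2], and dual attainment under (B) and (C) to [3]. Later work, such as [8, 15], obtains dual optimizers by invoking that theorem. Carlier, Malamut and Sylvestre [4] prove attainment under hard moment constraints on compact spaces. Such constraints are typically not order bounded, and we do not treat them. Ehrlacher, Lelotte and Nenna [6] linearize weak costs to describe primal optimizers by cyclical monotonicity. Our proof of Theorem 1.1 keeps the Komlós–Egorov scheme of [3], but applies it to the tangent costs at the primal optimizer.

The closest precedent for Theorem 1.2 comes from risk measures. Jouini, Schachermayer and Touzi [9], Delbaen [5] and Owari [14] use James' theorem to show that a finite, monotone, lsc convex function on a lattice of random variables has countably additive subgradients everywhere exactly when it is continuous under dominated convergence. Section 3.1 adapts this idea, using Simons' inequality [16]. The analogy would suggest that (C) is necessary, which is false. The necessity of (C′) rests on a separate construction, given in Sections 3.2 and 3.3.

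Theorem 1.3 is inspired by Kaufman's discovery [10] that sets of norm-attaining functionals need not be Borel.

## 2. Dual attainment under conditions on the tangent cost

This section proves Theorem 1.1. A *minorant* of $F\in\mathcal F$ is a continuous function $g$ of at most $p$-growth such that $\rho(g)\le F(\rho)$ on $\mathcal M$. The Fenchel–Moreau theorem gives
$$
F(\rho)=\sup\{\rho(g):g\text{ is a minorant of }F\},\qquad\rho\in\mathcal M. \tag{2.1}
$$
In particular, $F$ satisfies Jensen's inequality.

We use the following facts from [3, Theorem 2.5 with its proof, and Proposition 2.6], valid for every cost with $\mathrm{WT}_C(\mu,\nu)<\infty$. The primal problem is attained and $\mathrm{WT}_C=\mathrm D_C$. The dual supremum may be restricted to real-valued $g$ of at most $p$-growth. Finally, primal and dual optimizers satisfy $f(x)+\pi_x(g)=C(x,\pi_x)$ $\mu$-a.s. Two classical facts about $L^1$ are stated in Appendix A.

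### 2.1. Verifying the conditions

**Proposition 2.1.** *If $F\in\mathcal F$ satisfies* (C), *then it satisfies* (C′).

*Proof.* We first show that for $\tau\in\operatorname{dom}F$,
$$
\limsup_{\tau(Y\setminus B)\to0}F(\tau|_B)\le F(\tau). \tag{2.2}
$$
Otherwise there are $\varepsilon>0$ and sets $B_k$ with $\tau(Y\setminus B_k)\to0$ and $F(\tau|_{B_k})>F(\tau)+\varepsilon$. By (2.1), there is $\delta_k>0$ such that this inequality persists when a set of $\tau$-measure at most $\delta_k$ is removed from $B_k$. Pass to a subsequence with $\sum_{l>k}\tau(Y\setminus B_l)\le\delta_k$ for all $k$. The sets $\bigcap_{l\ge k}B_l$ increase to $Y$ up to a null set and contradict (C).

Now let $\sigma,\rho\in\operatorname{dom}F$ and $\tau=n\sigma+\rho$. We have $n\sigma+\rho|_{Y_k}=\xi_k\tau$ with $1_{Y_k}\le\xi_k\le1$. Since $\xi_k\tau=\int_0^1\tau|_{\{\xi_k>s\}}\,ds$, formula (2.1) yields $F(\xi_k\tau)\le\sup_{B\supseteq Y_k}F(\tau|_B)$. By (2.2),
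$$
\limsup_kF_\sigma(\rho|_{Y_k})\le F(n\sigma+\rho)-nF(\sigma).
$$
Take the infimum over $n$. ∎

**Remark 2.2.** Suppose that for all $\sigma,\rho\in\operatorname{dom}F$ and $Y_k\uparrow Y$,
$$
F(\sigma+\rho|_{Y_k})\to F(\sigma+\rho),\qquad F(\sigma+\rho|_{Y\setminus Y_k})\to F(\sigma). \tag{2.3}
$$
Replacing $\sigma$ by $n\sigma$ shows that (B′) and (C′) hold. Both (2.3) and order boundedness are preserved under sums, and both hold for linear costs.

They also hold for $H(\cdot|m)$ and $H(m|\cdot)$. Indeed, let $\xi$ be the density of the $m$-absolutely continuous part of $\rho$. On their domains, the extensions of these two functions are
$$
\int\xi\log\xi\,dm-\rho(Y)\log\rho(Y)\qquad\text{and}\qquad \rho(Y)\Big(\log\rho(Y)-\int\log\xi\,dm\Big).
$$
When $\rho$ ranges between two elements of the domain, the respective integrand is dominated by a fixed integrable function. The claim follows by dominated convergence. ⋄

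### 2.2. Proof of Theorem 1.1

In both cases $C(\cdot,\nu)\in\mathcal L^1(\mu)$. Let $\pi$ be a primal optimizer. Let $(f_n,g_n)$ be a maximizing sequence with $g_n$ of at most $p$-growth and $\nu(g_n)=0$. These properties are preserved under Cesàro means.

*Step 1: A candidate.* We have $f_n\le C(\cdot,\nu)$ and $\mu(f_n)\to\mathrm{WT}_C(\mu,\nu)$, so $(f_n)$ is bounded in $L^1(\mu)$. By Komlós' theorem we may assume that $f_n\to f\in\mathcal L^1(\mu)$ a.s.

In case (a), for $K>0$ and Borel $A$,
$$
C(x,\nu+K\nu|_A)\le(1+K\nu(A))\big(|a(x)|+h(1)+h(1+K)\nu(A)\big)+\nu(|b|)+K\int_A|b|\,d\nu. \tag{2.4}
$$
By (2.4) or by order boundedness, $M(x):=\sup_AC(x,\nu+\nu|_A)$ is a.s. finite. Fix $x_0$ such that $M(x_0)<\infty$ and $f_n(x_0)\to f(x_0)$ in $\mathbb R$, with $a(x_0)$ finite in case (a). Testing admissibility with $\nu+\nu|_{\{g_n>0\}}$ gives
$$
\tfrac12\nu(|g_n|)=\nu(g_n^+)\le M(x_0)+2|f_n(x_0)|.
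$$
By Komlós' theorem again, we may assume that $g_n\to g\in\mathcal L^1(\nu)$ a.s. The nonnegative functions $C(x,\pi_x)-f_n(x)-\pi_x(g_n)$ tend to zero in $L^1(\mu)$, and after passing to a subsequence also a.s.

Egorov's theorem provides Borel sets $Z_k\uparrow Z$ with $\nu(Z)=1$ such that $g$ is finite on $Z$ and $g_n\to g$ uniformly on each $Z_k$. Set $g=-\infty$ outside $Z$, and $Y_k=Z_k\cup(Y\setminus Z)$. Let $X_0$ be a Borel set of full measure on which $\pi_x\in\mathcal P_p(Y)$, $g\in\mathcal L^1(\pi_x)$, $f_n(x)\to f(x)\in\mathbb R$, and $f_n(x)+\pi_x(g_n)\to C(x,\pi_x)<\infty$. Set $f=-\infty$ outside $X_0$.

*Step 2: Admissibility.* Fix $x\in X_0$ and write $F=C(x,\cdot)$, $\sigma=\pi_x$, $u_n=f_n(x)+g_n$ and $u=f(x)+g$. Since $(j\sigma+\tau)(u_n)\le F(j\sigma+\tau)$ for all $j$ and $\sigma(u_n)\to F(\sigma)$, we get
$$
\limsup_n\tau(u_n)\le F_\sigma(\tau),\qquad\tau\in\mathcal M. \tag{2.5}
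$$
Let $\rho\in\operatorname{dom}F$ with $g\in\mathcal L^1(\rho)$. Then $\rho$ is concentrated on $Z$, so uniform convergence and (2.5) give $\rho|_{Y_k}(u)\le F_\sigma(\rho|_{Y_k})$. By (C′), $\rho(u)\le F_\sigma(\rho)\le F(\rho)$. Hence $(f,g)$ is admissible.

*Step 3: Optimality.* In case (b), (2.5) gives
$$
F(\sigma)=\lim_n\sigma(u_n)\le\sigma|_{Y_k}(u)+F_\sigma(\sigma|_{Y\setminus Y_k}).
$$
By (B′), $C(x,\pi_x)\le f(x)+\pi_x(g)$ on $X_0$. Integration proves optimality.

In case (a), test the admissibility of $(f_n,g_n)$ at $x_0$ with $\nu+K\nu|_{Y\setminus Y_k}$. Note that $\int_{Y\setminus Y_k}g_n\,d\nu\to-\int_{Y_k}g\,d\nu$. Using (2.4) and letting first $n\to\infty$, then $k\to\infty$, we obtain
$$
f(x_0)-K\nu(g)\le|a(x_0)|+h(1)+\nu(|b|).
$$
As $K$ is arbitrary, $\nu(g)\ge0$. Fatou's lemma gives $\mu(f)\ge\mathrm{WT}_C(\mu,\nu)$, so $(f,g)$ is optimal. ∎

## 3. Construction of the counterexamples

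Throughout this section $F\in\mathcal F$ is order bounded. In particular, every measure lying between two elements of $\operatorname{dom}F$ belongs to $\operatorname{dom}F$.

A *subgradient* of $F$ at $\tau\in\operatorname{dom}F$ is a function $g\in\mathcal L^1(\tau)$ such that $\tau(g)=F(\tau)$ and $\rho(g)\le F(\rho)$ whenever $g\in\mathcal L^1(\rho)$. We call $F$ *subdifferentiable* if it has a subgradient at every point of $\operatorname{dom}F$.

If $F$ is not subdifferentiable, it is a counterexample by itself. Otherwise we show that (B′) holds. If (C′) fails, we construct a function that satisfies the subgradient inequality on all measures available to a suitable primal problem, but violates it elsewhere. A relative entropy then forces the dual potential to equal this function.

### 3.1. Uniform integrability of minorants

The first lemma is a version of Simons' inequality [16]. The dyadic argument follows Oja [13].

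**Lemma 3.1.** *Let $F$ be subdifferentiable, $\tau\in\operatorname{dom}F$ and $\theta>-1$. Let $A_l$ be decreasing Borel sets with $\tau(A_l)\to0$, and put*
$$
\Delta_n=\Big\{\sum_{l\ge n}t_l(\tau+\theta\tau|_{A_l}):\ t_l\ge0,\ \sum_{l\ge n}t_l=1\Big\}.
$$
*Then $\inf_{\Delta_1}F\le F(\tau)$.*

*Proof.* All elements of $\Delta_1$ lie between two positive multiples of $\tau$. They therefore belong to $\operatorname{dom}F$ and have the same integrable functions as $\tau$. Fix $\varepsilon>0$. Choose $\rho_n\in\Delta_n$ recursively so that, with $s_n=\sum_{i<n}2^{-i}\rho_i$,
$$
F(s_n+2^{1-n}\rho_n)\le\inf_{\rho\in\Delta_n}F(s_n+2^{1-n}\rho)+2^{1-2n}\varepsilon.
$$
The measures $r_n=\sum_{i\ge n}2^{n-1-i}\rho_i\in\Delta_n$ satisfy $r_1=s_n+2^{1-n}r_n$ and $2r_n=\rho_n+r_{n+1}$. For a subgradient $g$ at $r_1$, we get
$$
(s_n+2^{1-n}\rho_n)(g)\le F(r_1)+2^{1-2n}\varepsilon=(s_n+2^{1-n}r_n)(g)+2^{1-2n}\varepsilon.
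$$
Thus $\rho_n(g)\le r_n(g)+2^{-n}\varepsilon$, and so $r_{n+1}(g)\ge r_n(g)-2^{-n}\varepsilon$. Since $r_n(g)\to\tau(g)$, it follows that $F(\tau)\ge\tau(g)\ge F(r_1)-\varepsilon$. ∎

**Lemma 3.2.** *Let $F$ be subdifferentiable and $\tau\in\operatorname{dom}F$. Let $(g_k)$ be minorants that are bounded in $L^1(\tau)$. Then $(g_k^+)$ is uniformly $\tau$-integrable. If moreover $\tau(g_k)\to F(\tau)$, then so is $(g_k)$.*

*Proof.* It suffices to show that every subsequence has a further subsequence with the asserted property. By the splitting lemma, we may assume that $(g_k1_{Y\setminus D_k})$ is uniformly integrable for some pairwise disjoint sets $D_k$. Put $B_k=D_k\cap\{g_k>0\}$ for the first assertion, and $B_k=D_k\cap\{g_k<0\}$ for the second. We must rule out that $\int_{B_k}|g_k|\,d\tau\ge\varepsilon>0$ for all large $k$.

Suppose this happens, and set $A_l=\bigcup_{k\ge l}B_k$. After discarding finitely many terms, $\int_{A_1\setminus D_k}|g_k|\,d\tau\le\varepsilon/2$ for all $k$. Let $\theta>-1$ have the sign that $g_k$ has on $B_k$. Every element of $\Delta_1$ has the form $(1+\theta w)\tau$, where $w=0$ outside $A_1$ and $w=t_1+\dots+t_k$ on $B_k$. These partial sums tend to $1$, so
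$$
F((1+\theta w)\tau)\ge\liminf_k\int(1+\theta w)g_k\,d\tau\ge\liminf_k\tau(g_k)+|\theta|\varepsilon/2.
$$
Lemma 3.1 gives $F(\tau)\ge\liminf_k\tau(g_k)+|\theta|\varepsilon/2$. In the first case this fails for large $\theta$. In the second it fails for $\theta=-1/2$. ∎

Lower bounds on a tangent cost can be expressed through minorants.

**Lemma 3.3.** *Let $\sigma,\rho\in\operatorname{dom}F$ and $\kappa\in\mathbb R$. Suppose that $0\le\rho_k\le\rho$ and $F_\sigma(\rho_k)>\kappa$ for all $k$. Then there are minorants $g_k$ with*
$$
\sigma(g_k)\to F(\sigma),\qquad\rho_k(g_k)>\kappa,\qquad\sup_k\,(\sigma+\rho_k)(|g_k|)<\infty.
$$

*Proof.* By (2.1), there is a minorant with $(k\sigma+\rho_k)(g_k)>kF(\sigma)+\kappa$. Put $e_k=F(\sigma)-\sigma(g_k)\ge0$, and let $M$ bound $F$ between $\sigma$ and $2\sigma+\rho$. Testing $g_k$ with $\sigma+(\sigma+\rho)|_{\{g_k>0\}}$ gives the last inequality in
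$$
\kappa+ke_k<\rho_k(g_k)\le(\sigma+\rho)(g_k^+)\le M+e_k.
$$
Hence $e_k\to0$. Moreover, $(\sigma+\rho_k)(g_k^+)$ is bounded above and $(\sigma+\rho_k)(g_k)$ is bounded below. ∎

**Corollary 3.4.** *If $F$ is subdifferentiable, it satisfies* (B′).

*Proof.* Otherwise $F_\sigma(\sigma|_{Y\setminus Y_k})>\kappa>0$ along a subsequence. Lemma 3.3 then gives minorants, bounded in $L^1(\sigma)$, with $\int_{Y\setminus Y_k}g_k\,d\sigma>\kappa$. This contradicts Lemma 3.2. ∎

### 3.2. A local subgradient that is not global

**Proposition 3.5.** *Suppose that $F$ is subdifferentiable and violates* (C′). *Then there are $\sigma,\rho\in\operatorname{dom}F$ with $\sigma(Y)=1$, a measure $\beta=\sigma+w\rho$ with $0<w\le1$, and a real-valued $g\in\mathcal L^1(\sigma+\rho)$ such that*
$$
\sigma(g)=F(\sigma),\qquad\rho(g)>F_\sigma(\rho), \tag{3.1}
$$
$$
\tau(g)\le F(\tau)\quad\text{whenever }0\le\tau\le K\beta\text{ for some }K<\infty. \tag{3.2}
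$$

*Proof.* Choose $\sigma,\rho\in\operatorname{dom}F$, sets $Y_k\uparrow Y$ and $\kappa\in\mathbb R$ with
$$
F_\sigma(\rho)<\kappa<F_\sigma(\rho|_{Y_k})\qquad\text{for all }k.
$$
Rescaling $\sigma$ does not change $F_\sigma$, so we may take $\sigma(Y)=1$. Let $g_k$ be given by Lemma 3.3 for $\rho_k=\rho|_{Y_k}$. By Lemma 3.2, $(g_k)$ is uniformly $\sigma$-integrable.

*Step 1: The sequence $(g_k^+1_{Y_k})$ is uniformly $\rho$-integrable.* Otherwise, along a subsequence, there are $B_k\subseteq Y_k$ with $\rho(B_k)\to0$ and $\int_{B_k}g_k^+\,d\rho\ge\varepsilon>0$. Thinning further, we arrange that $\int_{B_l}|g_k|\,d\rho\le2^{-l}$ whenever $k<l$.

Put $B=\bigcup_lB_l$ and $\tau=\sigma+\rho|_B\in\operatorname{dom}F$. Since $B_l\subseteq Y_k$ for $l\le k$,
$$
\tau(|g_k|)\le(\sigma+\rho_k)(|g_k|)+1.
$$
By Lemma 3.2, $(g_k^+)$ is uniformly integrable for $\tau$, and hence for the smaller measure $\rho|_B$. This contradicts the choice of the $B_k$.

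*Step 2: The function $g$.* Let $\lambda=\sigma+\rho$. By Komlós' theorem, along a subsequence the Cesàro means of $g_k1_{Y_k}$ converge $\lambda$-a.e. to a real-valued $g\in\mathcal L^1(\lambda)$. Step 1 and Fatou's lemma give $\rho(g)\ge\kappa$.

Every point lies in all but finitely many $Y_k$. Hence the Cesàro means $\bar g_n$ of the $g_k$, which are again minorants, also converge to $g$ a.e. By uniform integrability they converge in $L^1(\sigma)$, so $\sigma(g)=F(\sigma)$. This proves (3.1).

By Egorov's theorem there are Borel sets $Z_j\uparrow Y$ such that $\bar g_n\to g$ in $L^1(\sigma+\rho|_{Z_j})$ for every $j$. Consequently,
$$
\Phi(\tau):=F(\tau)-\tau(g)\ge0\qquad\text{for }0\le\tau\le\sigma+\rho|_{Z_j}. \tag{3.3}
$$

*Step 3: The weight $w$.* Identify $\{\tau:0\le\tau\le\lambda\}$ with a weak\* compact subset of $L^\infty(\lambda)$. By (2.1), $\Phi$ is weak\* lsc on it. For fixed $j$, the compact sets
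$$
\mathcal K_{j,\delta}=\{\tau:0\le\tau\le\sigma+\rho|_{Z_j}+\delta\rho|_{Y\setminus Z_j}\},\qquad\delta\in[0,1],
$$
decrease to $\mathcal K_{j,0}$ as $\delta\downarrow0$. By (3.3) and compactness, there are $1\ge\delta_1\ge\delta_2\ge\dots>0$ such that $\Phi\ge-1/j$ on $\mathcal K_{j,\delta_j}$.

Let $w=1$ on $Z_1$ and $w=\delta_j$ on $Z_{j+1}\setminus Z_j$. Every $\tau$ with $0\le\tau\le\sigma+w\rho$ belongs to all the sets $\mathcal K_{j,\delta_j}$, so $\Phi(\tau)\ge0$. Since $\Phi$ is positively homogeneous, (3.2) follows. ∎

### 3.3. Proof of Theorem 1.2

That (i) implies (ii) follows from Theorem 1.1(b) and Remark 2.2.

Assume (ii). For a probability $\nu\in\operatorname{dom}F$, take $E=X$ and $m=\nu$. By Jensen's inequality the primal value is $F(\nu)$. Thus a dual optimizer $(f,g)$ yields the subgradient $\mu(f)+g$ at $\nu$. By homogeneity $F$ is subdifferentiable, and Corollary 3.4 gives (B′).

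Suppose that (C′) fails, and take $\sigma,\rho,\beta,g$ from Proposition 3.5. Choose a Borel set $E$ with $s=\mu(E)\in(0,1)$. With normalizing constants $c_1,c_2>0$, define the probabilities
$$
\eta=c_1e^{-g^-}\beta,\qquad m=c_2e^{-g^+}\beta,\qquad\nu=s\sigma+(1-s)\eta.
$$
For some $K$ we have $s\sigma\le\nu\le K\beta\le K(\sigma+\rho)$. Therefore $\nu\in\operatorname{dom}F$ and $H(\nu|m)\le\log(K/c_2)+\nu(g^+)<\infty$. Writing $c=\log(c_1/c_2)$, we have $\log(d\eta/dm)=g+c$. Hence, for probabilities $\tau$ that integrate $g$,
$$
H(\tau|m)=H(\tau|\eta)+\tau(g)+c. \tag{3.4}
$$

We first solve the primal problem for the cost (1.1). Given $\pi\in\mathrm{Cpl}(\mu,\nu)$, let $\tau_1$ and $\tau_2$ be the averages of $\pi_x$ over $E$ and $X\setminus E$. Both are bounded by multiples of $\beta$. Jensen's inequality, (3.2) and (3.4) give
$$
\int C(x,\pi_x)\,\mu(dx)\ge sF(\tau_1)+(1-s)H(\tau_2|m)\ge\nu(g)+(1-s)c.
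$$
Equality holds when $\pi_x=\sigma$ on $E$ and $\pi_x=\eta$ elsewhere. This coupling is therefore optimal.

By (ii) there is a dual optimizer $(\hat f,\hat g)$. Complementary slackness provides $x_1\in E$ and $x_2\notin E$ such that $\hat f(x_1)+\hat g$ is a subgradient of $F$ at $\sigma$, and $\hat f(x_2)+\hat g$ is a subgradient of $H(\cdot|m)$ at $\eta$. Test the latter with $(1+t\varphi)\eta$, where $\varphi$ is bounded, $\eta(\varphi)=0$ and $|t|$ is small. By (3.4),
$$
t\,\eta\big(\varphi(\hat g-g)\big)\le H\big((1+t\varphi)\eta\,|\,\eta\big)\le t^2\eta(\varphi^2).
$$
It follows that $\hat g-g$ is constant $\eta$-a.s.

Since $w>0$, the measure $\eta$ is equivalent to $\sigma+\rho$. As $\sigma(g)=F(\sigma)$, we conclude that $\hat f(x_1)+\hat g=g$ holds $(\sigma+\rho)$-a.e. The subgradient inequality at $\sigma$ now gives $(n\sigma+\rho)(g)\le F(n\sigma+\rho)$ for every $n$. This means $\rho(g)\le F_\sigma(\rho)$, contradicting (3.1). ∎

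**Remark 3.6.** Order boundedness cannot be omitted from Theorem 1.2. Let $\lambda$ be Lebesgue measure on $Y=[0,1]$, and let $F$ vanish at $\lambda$ and be infinite at all other probabilities. Then (C′) fails. In (ii), however, we must have $\nu=\lambda$, and the pair $g=\log(d\lambda/dm)$, $f=-\lambda(g)1_E$ is optimal. ⋄

## 4. Examples

**Example 4.1 (Reverse entropy).** Let $0\le c\in\mathcal L^1(\mu\otimes\nu)$ be lsc and $\varepsilon>0$. Minimizing $\int c\,d\pi+\varepsilon H(\mu\otimes\nu|\pi)$ is the weak transport problem with cost
$$
C(x,\rho)=\int c(x,y)\,\rho(dy)+\varepsilon H(\nu|\rho).
$$
This cost is infinite at $\nu|_A$ whenever $0<\nu(A)<1$. Thus both (B) and (C) fail for atomless $\nu$. By Remark 2.2 and Theorem 1.1(b), the dual is nevertheless attained. For compact spaces and Lipschitz $c$, optimal potentials for this regularization were obtained in [17]. ⋄

In the next two examples $Y=[0,1]$ and $\lambda$ is Lebesgue measure.

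**Example 4.2 (Condition (C) is not necessary).** Let $\xi$ denote the density of the absolutely continuous part of $\rho$. For $\varepsilon\ge0$, define on $\mathcal M$
$$
U(\rho)=\exp\int\log\xi\,d\lambda,\qquad S(\rho)=\sqrt{\rho(Y)}\int\sqrt\xi\,d\lambda,
$$
$$
F^\varepsilon(\rho)=(1+\varepsilon)\rho(Y)-U(\rho)-\varepsilon S(\rho).
$$
On probabilities, $U=e^{-H(\lambda|\cdot)}$ is the geometric mean and $S$ is the Hellinger affinity. Both are concave and upper semicontinuous with values in $[0,1]$, so $F^\varepsilon\in\mathcal F$ is bounded. Since $U(\lambda|_A)=0$ whenever $\lambda(A)<1$, condition (C) fails for every $\varepsilon\ge0$. As $F^0_{\delta_0}=F^0$, the function $F^0$ also violates (C′).

We claim that $F^\varepsilon$ satisfies (C′) for every $\varepsilon>0$. Let $\sigma$ be a probability whose absolutely continuous part has density $\zeta$, and put
$$
I(\rho)=\int_{\{\xi>0\}}\xi/\sqrt\zeta\,d\lambda\in[0,\infty].
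$$
The directional derivatives satisfy $U_\sigma\ge0$ and, by monotone convergence, $S_\sigma(\rho)=\frac12\rho(Y)S(\sigma)+\frac12I(\rho)$. There are three cases.

- If $I(\rho)=\infty$, then $F^\varepsilon_\sigma(\rho|_{Y_k})\to-\infty$.
- If $U(\sigma)>0$, then $U_\sigma(\rho)=U(\sigma)\int\xi/\zeta\,d\lambda$, and monotone convergence gives (C′).
- If $U(\sigma)=0$ and $I(\rho)<\infty$, then $U(n\sigma+\rho)=0$ for all $n$. This is clear when $\lambda(\zeta=0)>0$, because $\xi$ vanishes a.e. on that set. Otherwise Jensen's inequality gives $U(n\sigma+\rho)\le\sqrt{U(\sigma)}\,I(n\sigma+\rho)=0$. So $U_\sigma$ vanishes at $\rho$ and at its restrictions, and monotone convergence again gives (C′).

Thus an arbitrarily small Hellinger term turns a section excluded by Theorem 1.2 into one permitted by Theorem 1.1(a), while (C) continues to fail. ⋄

**Example 4.3 (Failure of (B′)).** Let $F(\rho)=\|d\rho/d\lambda\|_\infty$ for $\rho\ll\lambda$, and $F(\rho)=\infty$ otherwise. This function is increasing on $\mathcal M$, so it is order bounded and satisfies (C). However, $F_\lambda(\lambda|_A)=1$ whenever $\lambda(A)>0$. By Corollary 3.4, the dual for $C(x,\cdot)=F$ is not attained at some $\nu$ with bounded density. In particular, the integral in (B) cannot be replaced by $\|d\rho/d\nu\|_\infty$ times a constant. ⋄

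## 5. Attainment on an analytic set

In this section we prove Theorem 1.3. Let $\mathbb N=\{1,2,\dots\}$, and give $Y=\{0,1\}\cup\mathbb N^2$ the discrete metric. Define $\gamma(j,n)=2^{-j-n-1}$ on $\mathbb N^2$ and
$$
\nu_t=\tfrac{2-t}4\,\delta_0+\tfrac t4\,\delta_1+\gamma.
$$

*Proof of Theorem 1.3.* Write $A$ as the projection of a closed set $G\subseteq[0,1]\times\mathbb N^{\mathbb N}$. For $s\in[0,1]$ and $\alpha\in\mathbb N^{\mathbb N}$, put $\phi(s,\alpha)=0$ if $(s,(\alpha_2,\alpha_3,\dots))\in G$, and $\phi(s,\alpha)=1/\alpha_1$ otherwise. Then $\phi$ is lsc and $\inf_\alpha\phi(s,\alpha)=0$. This infimum is attained exactly when $s\in A$.

For $\rho\in\mathcal P(Y)$, define
$$
F(\rho)=\sup_{s,\alpha}\Big\{8s\,\rho(\{1\})-s^2-\phi(s,\alpha)+\sum_j2^{-j}\Big(2-\frac{\rho(j,\alpha_j)}{\gamma(j,\alpha_j)}\Big)^+\Big\}.
$$
This is a supremum of continuous convex functions, with $0\le F\le10$ and $F(\nu_t)=1+t^2$. Let $C(x,\cdot)=F$. By Jensen's inequality, $\mathrm{WT}_C(\mu,\nu_t)=F(\nu_t)$, and the dual is attained exactly when $F$ has a subgradient at $\nu_t$.

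If $t\in A$, choose $\alpha$ with $\phi(t,\alpha)=0$. Omitting the positive parts in the term indexed by $(t,\alpha)$ shows that
$$
g=2-t^2+8t\,1_{\{1\}}-\sum_j\frac{2^{-j}}{\gamma(j,\alpha_j)}\,1_{\{(j,\alpha_j)\}}\in\mathcal L^1(\nu_t)
$$
is a subgradient at $\nu_t$.

Conversely, let $g$ be a subgradient at $\nu_t$. Choose integers $N_j$ with
$$
\sum_{n>N_j}\big(1+|g(j,n)-g(0)|\big)\gamma(j,n)\le4^{-j-1}.
$$
The measure $\eta(j,n)=2^j\gamma(j,n)1_{\{n>N_j\}}$ satisfies $\eta(1+|g-g(0)|)\le1/4$. For $r\in(0,1]$, the measure $\rho_r=\nu_t+r(\eta-\eta(Y)\delta_0)$ is therefore a probability, and
$$
F(\rho_r)\ge\rho_r(g)\ge1+t^2-r/4.
$$
On the other hand, the definition of $F$ gives
$$
F(\rho_r)=1+t^2-\inf_{s,\alpha}\Big\{(t-s)^2+\phi(s,\alpha)+\sum_j\min(2^{-j},r)\,1_{\{\alpha_j>N_j\}}\Big\}.
$$
So for some $(s^r,\alpha^r)$ the expression in braces is less than $r$. In particular, $\alpha^r_j\le N_j$ whenever $2^{-j}\ge r$. By a diagonal argument, $(s^r,\alpha^r)$ converges to some $(t,\alpha)\in[0,1]\times\mathbb N^{\mathbb N}$ along a sequence $r\downarrow0$. Lower semicontinuity gives $\phi(t,\alpha)=0$, that is, $t\in A$. ∎

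## Appendix A. Bounded sequences in $L^1$

Let $\tau$ be a finite measure and let $(u_k)$ be bounded in $L^1(\tau)$.

*Komlós' theorem* [12]. There is a subsequence whose Cesàro means converge $\tau$-a.e. to an integrable function.

*The Kadec–Pełczyński splitting lemma* (see [1, Section 5.2]). There are a subsequence $(u_{k_l})$ and pairwise disjoint measurable sets $D_l$ such that $(u_{k_l}1_{Y\setminus D_l})_l$ is uniformly integrable.
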